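# On the Best Almost Sure Rates for Finite Approximations of the Beta Process

Claude

*Autonomous unpublished manuscript*

## Abstract

In latent feature models, the beta process is often replaced by a measure with $n$ atoms and i.i.d. weights. Al Labadi & Zarepour (2014) realized the approximation of Paisley & Carin (2009) so that it converges almost surely. We determine how fast such convergence can be, for a constant concentration parameter and a finite continuous base measure. The error of their construction has exact almost sure order $\sqrt{\log\log n/n}$. Another coupling of the same distributions has error at most $\exp\{-(R-o(1))\,n^{2/3}/(\log\log n)^{1/3}\}$, where $R$ has a Weibull distribution with shape $3/2$, and no coupling has a stochastically larger $R$. If the approximations must be functions of the limit, then $R=0$, although every exponent of smaller order remains attainable. No consistent choice of beta weights improves the order of the exponent. Among all i.i.d. weights, the optimal exponent has order $n/\log\log n$ and the optimal constant is exponentially distributed.

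## 1 Introduction

Hjort (1990) constructed the beta process as a prior for cumulative hazards. Thibaux & Jordan (2007) brought it to machine learning by identifying it as the mixing measure of the Indian buffet process (Griffiths & Ghahramani, 2006). A draw $B$ has infinitely many atoms, so computations use a measure $B_n$ with $n$ atoms. One option is to truncate a series for $B$, and its error has been studied in detail (Campbell et al., 2019; Lee et al., 2019). The other is to give the atoms i.i.d. weights. The beta weights of Paisley & Carin (2009) are a standard choice because they are conjugate to Bernoulli sampling.

General i.i.d. approximations were constructed by Lee et al. (2019) and Nguyen et al. (2020). The latter paper bounds the total variation distance between the laws of the data under the exact and approximate priors. For a fixed sample size and a worst-case likelihood, this distance is of order $1/n$, up to logarithmic factors. Such bounds concern one $n$ at a time and are not summable in $n$.

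Al Labadi & Zarepour (2014) took a pathwise view. Adapting a construction for the Dirichlet process (Zarepour & Al Labadi, 2012), they computed each $B_n$ from the Ferguson & Klass (1972) series by a beta quantile function and proved almost sure convergence, without a rate. Their $B_n$ has exactly the Paisley–Carin distribution, so their construction is one coupling of these distributions with $B$. The first goal of this paper is to find its error. We show that the exact almost sure order is $\sqrt{\log\log n/n}$.

Our main goal is to find the best that any coupling can do. Let $\theta$ be the product of the concentration and mass parameters, and put

$$a_n=\frac{n^{2/3}}{(\log\log n)^{1/3}},\qquad b_n=\frac{n}{\log\log n}.$$

We prove that every coupling of the Paisley–Carin distributions with $B$ satisfies

$$P\left(\liminf_{n\to\infty}\frac1{a_n}\log\frac1{\|B_n-B\|}>x\right)\le \exp\left\{-\sqrt{2/3}\,(\theta x)^{3/2}\right\},\qquad x>0,$$

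and that one coupling gives equality for all $x$. Thus the optimal rate is stretched exponential, and its constant is random. An optimal coupling needs randomness beyond $B$: if each $B_n$ is a function of $B$, the lower limit is zero. We also solve the problem over all i.i.d. weights. The scale is then $b_n$ and the sharp bound is $e^{-\theta x}$. To our knowledge, no almost sure rates were previously available for these approximations.

The closest work on couplings is due to Thorisson (1995, 2015). He showed that a sequence can be coupled to equal its limit eventually exactly when the lower limit of the likelihood ratios is one. He also obtained eventual agreement on some sequence of widening windows. Our constructions use this idea, together with a variant of the maximal agreement couplings of Völlering (2016) and Ernst et al. (2019). What is new here is the exact speed at which the windows can widen, and a converse that covers approximate agreement.

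Section 2 fixes notation and computes a likelihood ratio. Section 3 treats the construction of Al Labadi & Zarepour. The lower bounds are proved in Section 4. Section 5 gives couplings that attain them and an algorithm. The rates are compared in Section 6, and Section 7 concludes.

## 2 The Beta Process and Its I.I.D. Approximations

Fix $c>0$ and a finite continuous measure $B_0$ on $\mathbb R$ with mass $\gamma>0$. Put $\theta=c\gamma$ and

$$\mu(x)=\theta\int_x^1s^{-1}(1-s)^{c-1}\,ds,\qquad 0<x<1 .$$

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit rate Poisson process. Independently, let $\omega_1,\omega_2,\ldots$ be i.i.d. with law $B_0/\gamma$. The Ferguson & Klass representation of $B\sim BP(c,B_0)$ is

$$B=\sum_{i=1}^\infty J_i\delta_{\omega_i},\qquad J_i=\mu^{-1}(\Gamma_i).\tag{2.1}$$

An *i.i.d. approximation* is a sequence $(B_n)$, defined for large $n$, in which $B_n$ is distributed as $\sum_{i\le n}p_{i,n}\delta_{\omega_i}$. Here the $p_{i,n}$ are i.i.d. with a law $F_n$ on $[0,1]$ and are independent of the locations. A *coupling* is any realization of $B$ and all the $B_n$ on one probability space.

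Let $J_{n,1}\ge\cdots\ge J_{n,n}$ be the ranked weights of $B_n$, with $J_{n,i}=0$ for $i>n$. We write $\|\cdot\|$ for the total variation norm of a signed measure on $\mathbb R$. Then

$$d_n:=\sup_i|J_{n,i}-J_i|\le\sup_\omega|B_n\{\omega\}-B\{\omega\}|\le\|B_n-B\|.\tag{2.2}$$

Indeed, if the middle term equals $\delta$, each of the $i$ heaviest atoms of $B$ has mass at least $J_i-\delta$ under $B_n$. Hence $J_{n,i}\ge J_i-\delta$, and the argument is symmetric. We measure the speed of a coupling by the nonnegative random variables

$$R_a=\liminf_{n\to\infty}\frac1{a_n}\log\frac1{\|B_n-B\|},\qquad R_b=\liminf_{n\to\infty}\frac1{b_n}\log\frac1{\|B_n-B\|}.\tag{2.3}$$

Weaker distances are considered in Appendix B.

It is convenient to work with $u_i=-\log J_i$ and $u_{n,i}=-\log J_{n,i}$. The process $\Pi=\sum_i\delta_{u_i}$ is Poisson on $(0,\infty)$ with intensity $g(u)=\theta(1-e^{-u})^{c-1}$, and

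$$\Lambda(u):=\int_0^ug=\mu(e^{-u})=\theta u+O(1).$$

Put $M(du)=\Pi(du)-g(u)\,du$ and $\Pi_n=\sum_{i\le n}\delta_{u_{n,i}}$. When $\Pi_n$ has an intensity, we denote it by $g_n$ and set $h_n=\log(g_n/g)$.

We say that the weights are *consistent beta weights* if

$$F_n=\mathrm{Beta}(\alpha_n,\beta_n),\qquad n\alpha_n\to\theta,\qquad \beta_n\to c.\tag{2.4}$$

The Paisley–Carin weights have $\alpha_n=\theta/n$ and $\beta_n=c-\theta/n$. Under (2.4), define

$$\eta_n=\log\frac{n\,\Gamma(\alpha_n+\beta_n)}{\theta\,\Gamma(\alpha_n)\Gamma(\beta_n)}=\log\frac{n\alpha_n}{\theta}+O(1/n),\qquad \tau_n=\frac{\eta_n}{\alpha_na_n}.$$

In particular, $\tau_n\to0$ for the Paisley–Carin weights. A change of variables gives

$$h_n=\ell_n+(\beta_n-c)w,\qquad \ell_n(u)=\eta_n-\alpha_nu=\alpha_n(\tau_na_n-u),\qquad w(u)=\log(1-e^{-u}).\tag{2.5}$$

For large $n$, $\ell_n$ is uniformly bounded on $(0,n]$ and $|\beta_n-c|\le c/2$. Therefore

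$$e^{|h_n(u)|}g(u)\le C(1-e^{-u})^{c/2-1},\qquad 0<u\le n.\tag{2.6}$$

The right side is integrable near zero, and its products with $|w|$ and $w^2$ are integrable on $(0,\infty)$.

The next lemma is the usual comparison of a binomial process with a Poisson process; see Reiss (1993) for background. Let $\Psi_n(k,\lambda)$ be the ratio of the $\mathrm{Binomial}(n,\lambda/n)$ and $\mathrm{Poisson}(\lambda)$ probabilities of $k$. Let $\chi(y)=y-\log(1+y)$, so that $\chi\ge0$ and $\chi(y)\sim y^2/2$ as $y\to0$.

**Lemma 1.** *Let $W$ be a bounded interval on which $g_n>0$ and $h_ng$ is integrable, and suppose that $\lambda_n=\int_Wg_n<n$. The law of $\Pi_n|_W$ has density*

$$\Psi_n(\Pi(W),\lambda_n)\exp\left\{\int_Wh_n\,dM-\int_W(e^{h_n}-1-h_n)\,g\,du\right\}\tag{2.7}$$

*with respect to the law of $\Pi|_W$. Moreover, uniformly in $0\le k\le n/2$ and $0<\lambda<n$,*

$$\log\Psi_n(k,\lambda)=-(n-k)\,\chi\!\left(\frac{k-\lambda}{n-k}\right)+O\!\left(\frac{k+1}n\right).\tag{2.8}$$

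*Proof.* The exponential in (2.7) is the density of a Poisson process with intensity $g_n$ relative to one with intensity $g$. Given the number of points in $W$, the former has the same law as $\Pi_n|_W$. The ratio of the laws of that number is $\Psi_n$, which proves (2.7).

With $m=n-k$, we have $\Psi_n(k,\lambda)=n!\,(1-\lambda/n)^me^\lambda/(m!\,n^k)$. Stirling's formula gives

$$\log\Psi_n(k,\lambda)=m\log\frac{n-\lambda}{m}+\lambda-k+\frac12\log\frac nm+O(1/m),$$

and (2.8) follows. ∎

## 3 The Error of the Quantile Approximation

Let $\mu_n$ be the survival function of the Paisley–Carin weights. The approximation of Al Labadi & Zarepour (2014) is

$$B_n=\sum_{i=1}^n\mu_n^{-1}\!\left(\frac{\Gamma_i}{\Gamma_{n+1}}\right)\delta_{\omega_i}.\tag{3.1}$$

The ratios $\Gamma_i/\Gamma_{n+1}$ are uniform order statistics, so (3.1) has the Paisley–Carin distribution. It is also a function of $B$, since the $\Gamma_i$ and $\omega_i$ can be read from (2.1). Its error is driven by the single variable $\Gamma_{n+1}$.

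**Theorem 1.** *Let $B_n$ be given by (3.1), and let $D=\theta^{-1}\sum_i\Gamma_iJ_i(1-J_i)^{1-c}\delta_{\omega_i}$. Almost surely, $0<D(\mathbb R)<\infty$ and*

$$\left\|B_n-B-\left(\frac{\Gamma_{n+1}}n-1\right)D\right\|=O\!\left(\frac{\log^7n}n\right).$$

*Consequently,*

$$\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\;\|B_n-B\|=D(\mathbb R)\quad\text{a.s.}$$

*Proof.* Implied constants in this proof may be random. Put $\psi=\mu^{-1}$, $\rho_n=\Gamma_{n+1}/n$ and $m=\lceil\log^2n\rceil$. Since $\psi(y)\le Ce^{-y/\theta}$ and $\Gamma_i/i\to1$, the measure $D$ is finite. It is clearly nonzero. The law of the iterated logarithm gives $\rho_n-1=O(\sqrt{\log\log n/n})$.

Let $\Lambda_n(u)=\int_0^ug_n=n\mu_n(e^{-u})$. For the Paisley–Carin weights, $|h_n(u)|\le C(1+u+|w(u)|)/n$. Using $|g_n-g|\le|h_n|e^{|h_n|}g$ and (2.6), we get

$$|\Lambda_n(u)-\Lambda(u)|\le C(1+u)^2/n,\qquad 0<u\le n.$$

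By (3.1), $\Lambda_n(u_{n,i})=\Gamma_i/\rho_n$. For large $n$ we have $\Gamma_m/\rho_n\le2m<\Lambda_n(3m/\theta)$, so $u_{n,i}\le3m/\theta$ for $i\le m$. Hence, uniformly in $i\le m$,

$$\mu(J_{n,i})=\Lambda(u_{n,i})=\Gamma_i-\Gamma_i(\rho_n-1)+O(m^2/n).$$

Now $\psi'=-\theta^{-1}\psi(1-\psi)^{1-c}$, so $\psi'$ and $\psi''$ are bounded on $[\Gamma_1/2,\infty)$. Taylor's formula yields

$$J_{n,i}-J_i=(\rho_n-1)D\{\omega_i\}+O\!\left(\frac{m^2\log\log n}n\right),\qquad i\le m .$$

These errors sum to $O(n^{-1}\log^7n)$.

For the remaining atoms, $\sum_{i>m}J_{n,i}\le nJ_{n,m}=O(ne^{-m/(2\theta)})$. The corresponding tails of $B$ and $D$ are $O(e^{-m/(2\theta)})$. All three are $o(1/n)$, which proves the expansion. The last assertion follows from the law of the iterated logarithm for $\Gamma_{n+1}$. ∎

## 4 Lower Bounds for Almost Sure Approximations

We now allow arbitrary couplings. For $\tau\in\mathbb R$ and $x>0$, put $V_\tau(x)=\int_0^x(v-\tau)^2\,dv$.

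**Theorem 2.** *Let an i.i.d. approximation be coupled with $B$ in any way, and let $x>0$.*

*(i) For consistent beta weights, almost surely,*

$$P(R_a>x\mid B)\le\exp\{-(\theta x)^{3/2}/\sqrt6\}.$$

*If in addition $\tau_n\to\tau\in\mathbb R$, then almost surely*

$$P(R_a>x\mid B)\le\exp\left\{-\sqrt{2\theta^3V_\tau(x)}\right\}.$$

*For the Paisley–Carin weights, the last bound is $\exp\{-\sqrt{2/3}\,(\theta x)^{3/2}\}$.*

*(ii) For arbitrary weight distributions $F_n$, we have $P(R_b>x)\le e^{-\theta x}$.*

The idea is as follows. We find independent rare events that $B$ realizes infinitely often, each of which is less likely for the corresponding $B_n$ by a factor $q$. A coupling that follows $B$ closely must reproduce all but finitely many of them. This forces it to succeed with probability at most $q$.

*Proof.* Write $s_n=a_n$ and $R=R_a$ in case (i), and $s_n=b_n$ and $R=R_b$ in case (ii).

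**Part I:** We set up the rare events. The event $\{R>x\}$ is an increasing union of events of the form

$$A=\{\|B_n-B\|\le e^{-x's_n}\text{ for all }n\ge N\},\qquad x'>x.$$

It therefore suffices to bound the probability of one such $A$.

Fix $0<\epsilon<1$ and let $W_n=(\epsilon xs_n,\,xs_n]$. Choose an integer $r$ with $r^{2/3}>1/\epsilon$, and put $n_j=r^j$. The windows $W_{n_j}$ are disjoint for $j\ge j_0$, say. For the rest of the proof, $n$ stands for $n_j$ and $j$ is large.

Let $f_n$ be a nonrandom, nonzero affine function, to be chosen below. Put $\sigma_n^2=\int_{W_n}f_n^2g$. For a configuration $\pi$ of points in $W_n$, define

$$Z_n(\pi)=\frac1{\sigma_n}\left(\int_{W_n}f_n\,d\pi-\int_{W_n}f_ng\,du\right).$$

An affine function on an interval $W$ satisfies $\sup_Wf^2\le4|W|^{-1}\int_Wf^2$. Also, $g\to\theta$ uniformly on $W_n$. Hence $\sup_{W_n}|f_n|/\sigma_n=O(s_n^{-1/2})$, and the slope of $f_n/\sigma_n$ is bounded.

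Let $\Phi$ be the standard normal distribution function, and define $z_j$ by $\Phi(-z_j)=1/j$. Then $z_j^2\sim2\log j\sim2\log\log n$. Put

$$E_j=\{Z_n(\Pi|_{W_n})\le-z_j\},\qquad H_j=\{\pi:\ \pi(W_n)\le2\theta xs_n,\ Z_n(\pi)\le-z_j+1/n\}.$$

The Berry–Esseen bound of Appendix A gives

$$P(E_j)=\frac1j+O(s_n^{-1/2}),\qquad P(\Pi|_{W_n}\in H_j)\le\frac1j+O(s_n^{-1/2}).\tag{4.1}$$

The error terms are summable in $j$. The events $E_j$, $j\ge j_0$, are independent. Hence $T_m=\sum_{j=j_0}^m1_{E_j}$ has variance at most $\mathbb ET_m$, and $\mathbb ET_m\to\infty$. It follows that $T_m/\mathbb ET_m\to1$ in $L^2$. For every event $A'$, therefore,

$$P(A')=\lim_{m\to\infty}\frac{\sum_{j=j_0}^mP(A'\cap E_j)}{\sum_{j=j_0}^mP(E_j)}.\tag{4.2}$$

Next we transfer $E_j$ to $B_n$. Put $\delta_n=2e^{-(x'-x)s_n}$. On $A$ we have $d_n\le e^{-x's_n}$, by (2.2). Thus $|u_i-u_{n,i}|\le\delta_n$ whenever one of these two numbers is at most $xs_n$.

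Let $G_n$ be the event that $\Pi(W_n)\le2\theta xs_n$ and that no $u_i$ lies within $\delta_n$ of an endpoint of $W_n$. By Chebyshev's inequality, $P(G_n^c)=O(1/s_n)$. On $A\cap G_n$, we have $u_i\in W_n$ if and only if $u_{n,i}\in W_n$. The two values of $Z_n$ then differ by $O(s_n\delta_n)$, which is less than $1/n$. Hence

$$P(A\cap E_j)\le P(\Pi_n|_{W_n}\in H_j)+O(1/s_n).\tag{4.3}$$

By (4.1)–(4.3), we obtain $P(A)\le q$ once we show that

$$P(\Pi_n|_{W_n}\in H_j)\le(q+o(1))\,P(\Pi|_{W_n}\in H_j).\tag{4.4}$$

**Part II:** We prove (4.4) for consistent beta weights. Take $f_n=\ell_n$. Since $\alpha_n^2a_n^3\sim\theta^2/\log\log n$,

$$\sigma_n^2\sim\frac{\theta^3I_n}{\log\log n},\qquad I_n=\int_{\epsilon x}^x(v-\tau_n)^2\,dv\ge\frac{(1-\epsilon)^3x^3}{12}.$$

Evaluate the density (2.7) at $\pi\in H_j$. By (2.8), the factor $\Psi_n$ is at most $1+o(1)$. The integral of $(e^{h_n}-1-h_n)g$ is nonnegative. On $W_n$ we have $h_n-\ell_n=O(e^{-\epsilon xa_n})$, and $\pi$ has $O(a_n)$ points. So, uniformly on $H_j$, the logarithm of the density is at most

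$$\sigma_nZ_n(\pi)+o(1)\le-(1+o(1))\sqrt{2\theta^3I_n}+o(1).$$

Thus (4.4) holds with $q=\exp\{-\sqrt{2\theta^3I}\}$, where $I=(1-\epsilon)^3x^3/12$. If $\tau_n\to\tau$, we may instead take $I=\int_{\epsilon x}^x(v-\tau)^2\,dv$. Letting $\epsilon\to0$ proves the bounds in (i) for the unconditional probability.

**Part III:** We prove (ii). The count $\Pi(W_n)$ is Poisson with mean $\lambda\sim\theta(1-\epsilon)xb_n$. The count $\Pi_n(W_n)$ is $\mathrm{Binomial}(n,p_n)$ for some $p_n\in[0,1]$. Take $f_n=1$ if $np_n\ge\lambda$, and $f_n=-1$ otherwise.

Membership in $H_j$ now depends only on the number $k$ of points. For every such $k$,

$$|k-\lambda|\ge(z_j-1/n)\sqrt\lambda,$$

and $\lambda/n$ lies between $k/n$ and $p_n$. The function $p\mapsto p^k(1-p)^{n-k}$ is unimodal with mode $k/n$. Therefore

$$P(\Pi_n(W_n)=k)\le\Psi_n(k,\lambda)\,P(\Pi(W_n)=k).$$

Both $k$ and $\lambda$ are $o(n)$, so (2.8) gives, uniformly on $H_j$,

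$$\log\Psi_n(k,\lambda)\le-(1+o(1))\frac{\lambda z_j^2}{2n}+o(1)=-\theta(1-\epsilon)x+o(1).$$

Thus (4.4) holds with $q=e^{-\theta(1-\epsilon)x}$. Letting $\epsilon\to0$ proves (ii).

**Part IV:** It remains to condition on $B$ in (i). Let $C$ be an event determined by finitely many counts

$$\#\{i:\ u_i\le t_l,\ \omega_i\in S_l\},$$

where $t_l>0$ and the $S_l$ are Borel sets. Such events form an algebra that generates $\sigma(B)$. Let $C_n$ be the same event, defined from the atoms of $B_n$.

Add to $G_n$ the requirement that no $u_i$ lies within $\delta_n$ of any $t_l$. We still have $P(G_n^c)=O(1/a_n)$. On $A$, the masses of $B$ and $B_n$ at each location differ by at most $e^{-x'a_n}$. Hence $1_C=1_{C_n}$ on $A\cap G_n$.

Condition on $\Pi_n|_{W_n}$ being a configuration with $k\le2\theta xa_n$ points. The other $n-k$ points are i.i.d. with density $g_n/(n-\lambda_n)$ outside $W_n$, where $\lambda_n=\int_{W_n}g_n=O(a_n)$ by (2.6). Their locations are independent with law $B_0/\gamma$. By (2.5), (2.6) and dominated convergence,

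$$\frac{n-k}{n-\lambda_n}\,g_n\to g\quad\text{in }L^1\big((0,\max_lt_l]\big),$$

uniformly in $k$. The Poisson limit theorem for multinomial counts shows that the conditional probability of $C_n$ tends to $P(C)$, uniformly in the configuration. In place of (4.3) we get

$$P(A\cap C\cap E_j)\le(P(C)+o(1))\,P(\Pi_n|_{W_n}\in H_j)+O(1/a_n).$$

Applying (4.2) with $A'=A\cap C$, together with (4.1) and (4.4), gives $P(A\cap C)\le qP(C)$. The monotone class theorem extends this to all $C\in\sigma(B)$. Taking the increasing union of the events $A$ and letting $\epsilon\to0$ completes the proof. ∎

**Corollary 1.** *For consistent beta weights, $R_a<\infty$ a.s. under every coupling. If each $B_n$ is a measurable function of $B$, then $R_a=0$ a.s.*

*Proof.* For the first claim, let $x\to\infty$ in Theorem 2(i). In the second case, $P(R_a>x\mid B)$ is an indicator. It is less than one, so it vanishes for every $x>0$. ∎

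## 5 Optimal Couplings and a New Algorithm

We now show that each bound in Theorem 2 is attained. Let $U$ be a uniform variable on $(0,1)$, independent of $B$. The same $U$ is used for every $n$.

**Theorem 3.** *(i) For consistent beta weights with $\tau_n\to\tau\in\mathbb R$, there is a coupling such that $\sqrt{2\theta^3V_\tau(R_a)}=\log(1/U)$ a.s. For the Paisley–Carin weights, this reads*

$$R_a=\frac1\theta\left(\frac32\right)^{1/3}\left(\log\frac1U\right)^{2/3}.$$

*(ii) Let $F_n$ be the law of $\mu^{-1}(n\xi)$, where $\xi$ is uniform on $(0,1)$. There is a coupling such that $R_b=\theta^{-1}\log(1/U)$ a.s.*

The weights in (ii) come from normalizing the upper part of the Lévy measure. They appear in Lee et al. (2019, Section 4.1).

The first bound in Theorem 2(i) is also sharp for each fixed $x$. Take $\tau=x/2$, $\alpha_n=(\theta/n)(1+\theta\tau a_n/n)$ and $\beta_n=c$. Then $\tau_n\to\tau$ and $V_\tau(x)=x^3/12$.

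*Proof.* Let $s_n$ and $R$ be as in the proof of Theorem 2. Put $\kappa(x)=\sqrt{2\theta^3V_\tau(x)}$ in case (i), and $\kappa(x)=\theta x$ in case (ii).

**Part I:** We construct the coupling. Fix $n$. For integers $k\ge0$, let $P_k$ and $Q_k$ be the laws of $\Pi|_{(0,k]}$ and $\Pi_n|_{(0,k]}$. Put

$$L_{n,k}=\frac{dQ_k}{dP_k},\qquad m_{n,k}=\min(1,L_{n,1},\ldots,L_{n,k}),\qquad A_k=\{U\le m_{n,k}(\Pi)\}.$$

The events $A_k$ decrease. We build configurations $Y_k$ on $(0,k]$, each extending the previous one, such that $Y_k$ has law $Q_k$ and $Y_k=\Pi|_{(0,k]}$ on $A_k$. We start with the empty configuration $Y_0$.

Suppose $Y_k$ has been built. The measure $\nu=Q_{k+1}-m_{n,k+1}P_{k+1}$ is nonnegative. Since $A_{k+1}\subset A_k$, its image under restriction to $(0,k]$ is

$$Q_k-P(A_{k+1},\,Y_k\in\cdot)=P(A_{k+1}^c,\,Y_k\in\cdot).$$

On $A_{k+1}$, put $Y_{k+1}=\Pi|_{(0,k+1]}$. On $A_{k+1}^c$, use fresh randomness to draw $Y_{k+1}$ from the conditional distribution of $\nu$ given that its restriction is $Y_k$. The law of $Y_{k+1}$ is then $m_{n,k+1}P_{k+1}+\nu=Q_{k+1}$, as required.

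The union of the $Y_k$ has the law of $\Pi_n$. We carry out this construction for every $n$, independently of $(\omega_i)$, and set $B_n=\sum_{i\le n}e^{-u_{n,i}}\delta_{\omega_i}$. This measure has the required distribution.

Since $\mathbb E\sum_{u_i>k}e^{-u_i}=O(e^{-k})$, Markov's inequality and the Borel–Cantelli lemma give $\sum_{u_i>k}e^{-u_i}\le k^2e^{-k}$ for all large $k$, almost surely. For these $k$ and all $n$,

$$\Pi_n=\Pi\text{ on }(0,k]\quad\Longrightarrow\quad\|B_n-B\|\le(n+k^2)e^{-k}.\tag{5.1}$$

We show below that, for each $x>0$,

$$\liminf_{n\to\infty}\ \min_{k\le xs_n}\log L_{n,k}(\Pi)\ge-\kappa(x)\quad\text{a.s.}\tag{5.2}$$

Granting this, apply (5.1) with $k=\lfloor xs_n\rfloor$. It gives $R\ge x$ a.s. on $\{U<e^{-\kappa(x)}\}$. Taking all rational $x$, we get $R\ge\kappa^{-1}(\log(1/U))$ a.s. By Theorem 2, $R$ is also stochastically no larger than this variable, so the two are equal a.s.

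**Part II:** We prove (5.2) in case (ii). Put

$$\varphi_n(v)=\frac{M((0,vs_n])}{\sqrt{2\theta s_n\log\log n}},\qquad 0\le v\le x.$$

In both cases, Strassen's theorem (Appendix A) shows that the uniform distance from $\varphi_n$ to the set

$$\mathcal S_x=\left\{\varphi\text{ absolutely continuous}:\ \varphi(0)=0,\ \int_0^x\varphi'(v)^2\,dv\le1\right\}$$

tends to zero a.s. In particular,

$$\max_{k\le xs_n}M((0,k])^2\le(2\theta x+o(1))\,s_n\log\log n.\tag{5.3}$$

In case (ii), $g_n=g$ on $(0,\Lambda^{-1}(n)]$, and this interval contains $(0,xb_n]$ for large $n$. Hence $L_{n,k}=\Psi_n(\Pi((0,k]),\Lambda(k))$. By (2.8) and (5.3), uniformly in $k\le xb_n$,

$$\log L_{n,k}=-(1+o(1))\frac{M((0,k])^2}{2n}+o(1)\ge-\theta x-o(1).$$

**Part III:** We prove (5.2) in case (i), using (2.7) with $W=(0,k]$. All estimates are uniform in $k\le xa_n$. Since $\tau_n$ is bounded, $\ell_n=O(a_n/n)$ on $W$. By (2.5) and (2.6),

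$$0\le\int_0^k(e^{h_n}-1-h_n)g\le\int_0^kh_n^2e^{|h_n|}g=O(a_n^3/n^2)+O((\beta_n-c)^2)=o(1).$$

In the same way, $\int_0^k|g_n-g|=O(a_n^2/n)+o(1)=O(\sqrt{a_n})$. Together with (5.3), this gives

$$\Pi((0,k])-\int_0^kg_n=O\big(\sqrt{a_n\log\log n}\,\big).$$

By (2.8), the logarithm of the factor $\Psi_n$ is therefore $O(a_n\log\log n/n)=o(1)$. Finally, $(\beta_n-c)\int_0^kw\,dM\to0$, because $\int|w|g<\infty$ and hence $\int|w|\,d\Pi<\infty$ a.s. We conclude that

$$\log L_{n,k}=\int_0^k\ell_n\,dM+o(1).$$

Put $y=k/a_n$. Integration by parts and the identity $a_n^{3/2}\sqrt{\log\log n}=n$ give

$$\int_0^k\ell_n\,dM=n\alpha_n\sqrt{2\theta}\left\{(\tau_n-y)\varphi_n(y)+\int_0^y\varphi_n(v)\,dv\right\}.$$

Replacing $\varphi_n$ by a nearest element $\varphi$ of $\mathcal S_x$, and $\tau_n$ by $\tau$, changes the braces by $o(1)$. They then equal $\int_0^y(\tau-v)\varphi'(v)\,dv$, which is at least $-\sqrt{V_\tau(x)}$ by the Cauchy–Schwarz inequality. Since $n\alpha_n\to\theta$, (5.2) follows. ∎

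For a rate fixed in advance, a single threshold suffices and the coupling is explicit. Take the Paisley–Carin weights. If $J_1,\ldots,J_K$ are the weights that are at least $e^{-k}$, then (2.7) becomes

$$L_{n,k}=\frac{n!}{(n-K)!}\,\big(1-\mu_n(e^{-k})\big)^{n-K}e^{\mu(e^{-k})}\prod_{i=1}^K\frac{\mu_n'(J_i)}{\mu'(J_i)},$$

with $L_{n,k}=0$ if $K>n$. The algorithm is as follows.

1. Choose $n$ and $k$, and compute $L_{n,k}$ from the weights of $B$.
2. If $U\le L_{n,k}$, keep $J_1,\ldots,J_K$. Draw $n-K$ further weights independently from $F_n$ conditioned on $(0,e^{-k})$.
3. Otherwise, draw $n$ i.i.d. weights from $F_n$ and a new uniform variable $U'$. Compute the ratio $L'_{n,k}$ from these weights, and repeat until $U'L'_{n,k}>1$.
4. Rank the $n$ weights and place them at $\omega_1,\ldots,\omega_n$.

This is the standard rejection form of a maximal coupling (Thorisson, 2000; Jacob et al., 2020). Steps 2 and 3 contribute $P_k\wedge Q_k$ and $(Q_k-P_k)^+$ to the law of the large weights. In both steps the small weights have the correct conditional law. So the output has exactly the Paisley–Carin distribution.

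The algorithm also shows that Corollary 1 is sharp.

**Theorem 4.** *Let $0<t_n=o(a_n)$. There is a coupling of the Paisley–Carin distributions with $B$ in which each $B_n$ is a measurable function of $B$ and, almost surely, $\|B_n-B\|\le e^{-t_n}$ for all large $n$.*

*Proof.* Put $k_n=\lceil t_n+\sqrt n\,\rceil$, so that $k_n=o(a_n)$. Letting $x\to0$ in (5.2) gives $\liminf_nL_{n,k_n}\ge1$ a.s. By bounded convergence, there are integers $N_1<N_2<\cdots$ with

$$\mathbb E\sup_{n\ge N_j}(1-L_{n,k_n})^+\le2^{-j}.$$

Let $K_j$ be the largest $k_n$ with $N_j\le n<N_{j+1}$, and let $u^*_j$ be the first point of $\Pi$ beyond $K_j$. Then $\exp\{\Lambda(K_j)-\Lambda(u_j^*)\}$ is uniform and independent of $\Pi|_{(0,K_j]}$. Split its binary digits into a sequence of independent uniform variables.

For $N_j\le n<N_{j+1}$, run the algorithm with $k=k_n$. Use the first of these variables as $U$, and the others for all remaining draws. For $n<N_1$, use (3.1). The weights are functions of $\Pi$, and so are independent of the locations. Thus each $B_n$ is a function of $B$ and has the correct distribution.

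The probability that step 3 is reached for some $n$ in the $j$th block is at most $2^{-j}$. By the Borel–Cantelli lemma, step 2 is used for all large $n$. Now (5.1) gives $\|B_n-B\|\le(n+k_n^2)e^{-k_n}\le e^{-t_n}$ for all large $n$. ∎

## 6 Comparison with Other Methods

Table 1 collects the rates. Its last row is the familiar benchmark for $n$ unrestricted atoms. Any such measure has error at least $J_{n+1}$, and truncating (2.1) gives error $\sum_{i>n}J_i$. Both quantities are $\exp\{-(1+o(1))n/\theta\}$ a.s., since $\Gamma_n/n\to1$.

**Table 1.** Almost sure bounds on $\|B_n-B\|$ for large $n$.

| Weights | Coupling | Error | Sharpness |
|---|---|---|---|
| Paisley–Carin | Quantile map (3.1) | $O(\sqrt{\log\log n/n})$ | Theorem 1 |
| Paisley–Carin | Best function of $B$ | $e^{-t_n}$, for any given $t_n=o(a_n)$ | Corollary 1 |
| Paisley–Carin | Best coupling | $e^{-(R_a-o(1))a_n}$, $R_a$ Weibull | Theorem 2(i) |
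| Best i.i.d. | Best coupling | $e^{-(R_b-o(1))b_n}$, $R_b$ exponential | Theorem 2(ii) |
| Unrestricted | Truncation of (2.1) | $e^{-(1+o(1))n/\theta}$ | $d_n\ge J_{n+1}$ |

The first three rows have the same marginal distributions, so no comparison of means or variances of $B_n$ can separate them.

The proofs show where the two losses relative to truncation arise. Independence of the weights makes the number of large atoms binomial rather than Poisson. This costs a factor $\log\log n$ in the exponent. Beta weights also tilt the intensity by the factor $e^{-\alpha_nu}$, and this lowers the power of $n$ from $1$ to $2/3$.

## 7 Conclusions

We have found the exact error of the almost sure approximation of Al Labadi & Zarepour (2014), and the best rate available to any coupling of the same distributions. We have also found the best rate over all i.i.d. weights. In both problems the optimal constant is random and has an explicit law.

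These are pathwise results. Changing the coupling leaves the distribution of $B_n$ unchanged, so it does not reduce the error of inference based on that distribution alone. The new couplings also use the large weights of $B$, and their bounds hold only beyond a random index.

## Appendix A: Two Classical Limit Theorems

**Berry–Esseen bound.** Let $f$ be bounded on a bounded interval $W$, with $\sigma^2=\int_Wf^2g>0$. For an absolute constant $C$,

$$\sup_z\left|P\left(\int_Wf\,dM\le\sigma z\right)-\Phi(z)\right|\le C\,\frac{\sup_W|f|}{\sigma}.$$

To see this, write $\Pi|_W$ as a sum of $m$ independent Poisson processes with intensity $g/m$. The corresponding centered integrals are i.i.d., with variance $\sigma^2/m$ and third absolute moment $m^{-1}\int_W|f|^3g+O(m^{-2})$. Apply the classical Berry–Esseen theorem and let $m\to\infty$.

**Strassen's theorem** (Strassen, 1964). Let $N$ be a unit rate Poisson process and let $y>0$. Almost surely, the uniform distance on $[0,y]$ from

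$$v\mapsto\frac{N(vT)-vT}{\sqrt{2T\log\log T}}$$

to the compact set $\mathcal S_y$ tends to zero as $T\to\infty$.

In Section 5 this is applied with $T=\theta s_n$, $y=x+1$ and $\Pi((0,u])=N(\Lambda(u))$. We have $\log\log T\sim\log\log n$, and $\Lambda(vs_n)/T\to v$ uniformly on $[0,x]$. Since $\mathcal S_y$ is equicontinuous, this time change does not affect the conclusion.

## Appendix B: Other Distances

Parts I–III of the proof of Theorem 2 use the event $A$ only through $d_n\le e^{-x's_n}$. The unconditional bounds therefore hold with $d_n$ in place of $\|B_n-B\|$ in (2.3). These bounds and Theorem 3 extend to the following two distances, each of which is at most $\|B_n-B\|$.

**Uniform distance.** By (2.2), $d_n\le2\sup_t|B_n((-\infty,t])-B((-\infty,t])|$. Constant factors do not affect (2.3).

**Prokhorov distance.** Suppose that $B_0$ has a bounded density. Let $\varrho_n$ be the infimum of all $\delta$ such that $B_n(S)\le B(S^\delta)+\delta$ and $B(S)\le B_n(S^\delta)+\delta$ for every Borel set $S$. Here $S^\delta$ is the open $\delta$-neighborhood of $S$.

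Among $n$ i.i.d. locations, two lie within $n^{-4}$ of each other with probability $O(n^{-2})$. Hence, under any coupling and for all large $n$, the atoms of $B_n$ are more than $n^{-4}$ apart. The same holds for $\omega_1,\ldots,\omega_n$.

Suppose that $\varrho_n<\delta\le n^{-4}/2$, and put $r_n=\sum_{i>n}J_i$. The $\delta$-neighborhoods of the atoms of $B_n$ are disjoint, and each contains at most one of $\omega_1,\ldots,\omega_n$. Taking $S$ to be a single atom shows that an atom of mass $p>\delta+r_n$ is matched to its own atom of $B$, of mass at least $p-\delta-r_n$. Hence $J_i\ge J_{n,i}-\delta-r_n$ for all $i$.

The symmetric argument gives $J_{n,i}\ge J_i-\delta$ for $i\le n$, while $J_i\le r_n$ for $i>n$. Thus $d_n\le\delta+r_n$. Since $r_n=e^{-(1+o(1))n/\theta}$ is negligible on both scales, the unconditional bounds hold for $\varrho_n$.
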